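# Screening for Additive Quantile Regression without Moment Conditions: The Sharp Sparsity Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile screening is often recommended for heavy-tailed data, but its theory for additive models assumes bounded covariates. We determine how many relevant covariates can be found without this assumption. Suppose that the components have smoothness $d$ and non-vanishing size, and that the covariates have tail index $a>0$. Put $\nu=\min(a,2d)$. Up to logarithmic factors, the critical number of relevant covariates is $\min\{n^{\nu/(\nu+1)},\,n/\log p\}$. Below it, a new polynomial-time forward procedure recovers the relevant set exactly. Above it, no procedure has the sure screening property, even if the covariates are independent and $n$ of them may be kept. The positive result follows from a finite-sample theorem that needs no moments of the response, the covariates or the components, and no marginal signal. It applies to every Gaussian copula with bounded sparse eigenvalues.

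## 1 Introduction

A covariate may affect one part of the conditional distribution of a response and leave the rest unchanged. Additive quantile regression describes such effects without a parametric form. When the number $p$ of covariates far exceeds the sample size $n$, the first task is to find a short list containing all relevant covariates.

The marginal methods of He et al. (2013) and Wu and Yin (2015) need every relevant covariate to be visible on its own. Sequential methods for linear quantile models were studied by Ma et al. (2017), Kong et al. (2019) and Honda and Lin (2023). Li, Kong and Zerom (2023) proposed additive quantile forward screening (AQFS). They built its score from indicator functions so that the covariates would need no moments.

Their theory, however, takes the components to be Hölder functions on $[0,1]$. Mapping a heavy-tailed covariate to $[0,1]$ does not preserve this property, even for a linear effect. They also treat the quantile of every submodel as additive, and they assume a lower bound on the score of each relevant covariate. At the first step, that bound is a marginal signal condition. The penalized methods of Lv et al. (2018) and Sherwood and Maidman (2022) are likewise analyzed for bounded covariates.

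Heavy-tailed designs are known to cause trouble in other settings. Convex sparse recovery can fail when the design has few moments (Lecué and Mendelson, 2017). In fixed dimension, Kohler et al. (2009) obtain the classical nonparametric rate for unbounded covariates under a moment condition. Minimax theory for sparse additive models, such as Raskutti et al. (2012) and Butucea and Stepanova (2017), treats mean regression or Gaussian white noise. To our knowledge, none of this work determines when additive quantile screening is possible under heavy tails.

We answer this question in three steps. First, we show that a forward procedure finds all $s$ relevant covariates in $O(s)$ steps under no moment conditions. The key observation is that a space of piecewise polynomials is closed under cellwise truncation. The optimality equations of quantile regression can therefore be tested against a bounded version of a possibly enormous error. Second, we obtain exact selection and, up to logarithms, an estimation rate that is minimax when the nonparametric term dominates. Third, we prove a matching impossibility result for screening. With Cauchy covariates, for instance, about $\sqrt n$ relevant covariates is the limit for every fixed smoothness $d>1$.

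Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their limits. Proofs are in the appendices.

## 2 The Proposed Methodology

We observe $n\ge3$ independent copies $(\mathbf x_i,Y_i)$ of $(\mathbf x,Y)$, where $\mathbf x=(X_1,\dots,X_p)^\top$. For a fixed $\tau\in(0,1)$, the conditional $\tau$-quantile of $Y$ is
$$Q(\mathbf x)=\mu+\sum_{j\in\mathcal S^*}g_j(X_j),\qquad |\mathcal S^*|\le s,\quad s\ge1.\tag{1}$$
Put $U=Y-Q(\mathbf x)$ and $g_j=0$ for $j\notin\mathcal S^*$. We write $P_n$ for the sample average.

Since $g_j(X_j)$ may have no mean, we measure size by
$$\|Z\|_*=\{E\min(1,Z^2)\}^{1/2},\qquad D(f)=\inf_{c\in\mathbb R}\|f(X_j)-c\|_* .$$
Both satisfy the triangle inequality. We call $D(f)$ the *spread* of $f$. For uniformly bounded functions it is equivalent to the standard deviation. Padilla and Chatterjee (2022) use a related Huber-type loss for quantile estimation.

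### 2.1 Covariate Importance Ranking

For each $j$, fix a partition of $\mathbb R$ into finitely many intervals, called *cells*. Let $V_j$ consist of the functions of $X_j$ that are polynomials of degree at most $m$ on each bounded cell and constant on each unbounded cell. No continuity across cells is imposed. Suppose $\dim V_j\le q$, and let $V_{\mathcal S}$ be the span of the constants and the $V_j$, $j\in\mathcal S$.

With $\rho_\tau(u)=u\{\tau-I(u<0)\}$, let $\widehat Q_{\mathcal S}=\hat\mu+\sum_{j\in\mathcal S}\hat g_j$ be any minimizer of $P_n\rho_\tau(Y-h)$ over $h\in V_{\mathcal S}$. Set $\hat g_j=0$ for $j\notin\mathcal S$.

Call $\psi\in[\tau-1,\tau]^n$ a *sign vector* of $h$ if $\psi_i=\tau-I\{Y_i<h(\mathbf x_i)\}$ whenever $Y_i\ne h(\mathbf x_i)$. The dual linear program gives a sign vector of $\widehat Q_{\mathcal S}$ such that
$$P_n\psi f=0\quad\text{for all }f\in V_{\mathcal S}.\tag{2}$$
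Its entries are the centered regression rank scores of Gutenbrunner and Jurečková (1992). The importance score of $X_k$ is
$$T_k(\mathcal S)=\max\{(P_n\psi f)^2:\ f\in V_k,\ P_nf^2\le1\}.$$
Equivalently, $T_k(\mathcal S)=P_n\hat f_k^2$, where $\hat f_k$ is a least squares fit of $\psi$ in $V_k$. By (2), the score is zero for $k\in\mathcal S$.

AQFS integrates the square of a cumulative sum of residual signs. For $m=0$, our score is the chi-squared statistic of the cell increments of such a sum, so rare cells receive more weight.

### 2.2 The Screening Algorithm

Each covariate carries a price, which falls whenever the covariate has a positive score.

**Algorithm 1 (forward screening with prices).**

- **Step 1.** Set $\mathcal S^{(0)}=\emptyset$ and $\pi_k=1$ for all $k$.
- **Step 2.** Given $\mathcal S^{(\ell-1)}$, compute all $T_k=T_k(\mathcal S^{(\ell-1)})$. Let $j_\ell$ minimize $\pi_k/T_k$ over $\{k:T_k>0\}$, and let $\alpha_\ell$ be the minimum. Replace each $\pi_k$ by $\pi_k-\alpha_\ell T_k$, and put $\mathcal S^{(\ell)}=\mathcal S^{(\ell-1)}\cup\{j_\ell\}$. If all scores vanish, add any new index.
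- **Step 3.** Perform Step 2 for $\ell=1,\dots,K$, where $K\le p$.

To illustrate, suppose a relevant covariate always scores $1$, while a new irrelevant one scores $2.5$ at each step. Maximizing the score never selects the relevant covariate. Algorithm 1 selects it at the third step.

The accounting by prices comes from the covering algorithm of Bar-Yehuda and Even (1981). Related ideas in sparse optimization are the accumulated gradients of Osher et al. (2016) and the adaptive weights of Axiotis and Sviridenko (2022), both for smooth losses.

### 2.3 Selection by Spread

Let $D_n^2(f)=\inf_cP_n\min\{1,(f-c)^2\}$. With $\hat g_j$ taken from the fit on $\mathcal S^{(K)}$ and a threshold $\zeta>0$, define
$$\widehat{\mathcal S}=\{j\in\mathcal S^{(K)}:\ D_n(\hat g_j)>\zeta\}.$$
The procedure uses only linear programs, least squares fits and minimizations of piecewise quadratic functions of one variable. It runs in polynomial time.

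## 3 Theoretical Properties

Throughout, $c$ and $C$ are positive constants that depend only on $\tau$ and on the constants in the assumptions. They may change from line to line.

**Condition 1.** There are constants $\lambda\in(0,1]$, $\Lambda\ge1$ and $\gamma\in[1,2)$ such that the following hold for every index set $J$ with $|J|\le2K$, and all $f_j=f_j(X_j)$ with $Ef_j=0$ and $|f_j|\le1$.

(i) $E(\sum_{j\in J}f_j)^2\ge\lambda\sum_{j\in J}Ef_j^2$.

(ii) $E\exp(\sum_{j\in J}f_j)\le\exp(\Lambda\sum_{j\in J}Ef_j^2)$.

(iii) $E|F(\mathbf x_A)G(\mathbf x_B)|\le\Lambda\|F\|_{L^\gamma}\|G\|_{L^2}$ for all disjoint $A,B\subset J$ and all bounded $F,G$.

**Condition 2.** (i) The conditional distribution function $F_{U|\mathbf x}$ is continuous, $F_{U|\mathbf x}(0)=\tau$, and $|F_{U|\mathbf x}(u)-\tau|\ge\underline f\min(1,|u|)$ for a constant $\underline f>0$. (ii) It has a density bounded by a constant $\bar f\ge1$.

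**Condition 3.** Write $\|f\|_I=\sup_I|f|$. There is a constant $\kappa\ge1$ such that, for all $j$, all $f\in V_j$ and all cells $I$,
$$\|f\|_I^2\,P(X_j\in I)\le\kappa^2E\{f^2(X_j);\,X_j\in I\}.$$

Condition 1 concerns only the copula of $\mathbf x$. Parts (i) and (ii) are a form of the sparse Riesz condition. Part (iii) limits the joint occurrence of rare events. Condition 2 allows the error law to depend on all $p$ covariates, and says nothing about submodels. Condition 3 always holds for $m=0$. For general $m$, it holds if the density of $X_j$ varies by a bounded factor on each bounded cell, by equivalence of norms on polynomials.

**Proposition 1.** *(a) Let each $X_j$ be a function of $Z_j$, where $\mathbf z$ is Gaussian with correlation matrix $\Sigma$. If all principal submatrices of $\Sigma$ of order at most $2K$ have eigenvalues in a fixed interval $[\lambda_0,\Lambda_0]\subset(0,\infty)$, then Condition 1 holds.*

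*(b) There are nondegenerate $X_1,X_2,X_3$ that satisfy Conditions 1(i) and 1(ii) although $X_1+X_2+X_3=0$.*

Part (b) explains why a condition such as 1(iii) is needed. Without moments, the Riesz condition does not even identify $\mathcal S^*$.

Choose any $g_j^*\in V_j$ for $j\in\mathcal S^*$, and put $h^*=\mu+\sum_{j\in\mathcal S^*}g_j^*$. Define
$$b^2=\|Q-h^*\|_*^2+\sum_{j\in\mathcal S^*}D^2(g_j-g_j^*),\qquad e_n=\frac{q\log n+\log p}{n},\qquad r_\ell^2=\ell e_n+b^2 .$$
The error of the fit on $\mathcal S$, evaluated at a new observation, is
$$\operatorname{Err}(\mathcal S)=\|\widehat Q_{\mathcal S}-Q\|_*^2+\sum_{j=1}^pD^2(\hat g_j-g_j).$$

**Theorem 1.** *Assume Conditions 1–3. There is a constant $C$ such that, if $r_K\le1/C$, then with probability at least $1-2/n$, for all $\ell$ with $Cs\le\ell\le K$,*
$$\sum_{j\in\mathcal S^*\setminus\mathcal S^{(\ell)}}D^2(g_j)\le Cr_s^2\qquad\text{and}\qquad\operatorname{Err}(\mathcal S^{(\ell)})\le Cr_\ell^2 .$$

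Thus every covariate with $D^2(g_j)>Cr_s^2$ is found in $O(s)$ steps, even if it is marginally independent of $Y$. The constant does not depend on the size or the tails of the components.

**Theorem 2.** *Assume Conditions 1, 2(i) and 3, and let $D(g_j)\ge\delta$ for all $j\in\mathcal S^*$, where $0<\delta\le1$. There is a constant $C$ such that $P(\widehat{\mathcal S}=\mathcal S^*)\ge1-2/n$ in each of the following cases.*

*(a) Condition 2(ii) holds, $K\ge Cs$, and $Cr_K\le\zeta\le\delta/C$.*

*(b) $K\ge Cs/\delta^2$ and $C\bar r\le\zeta\le\delta/C$, where $\bar r^2=Ke_n+b$.*

**Remark 1.** Case (b) allows unbounded error densities. These occur in Examples 1 and 2 of Li et al. (2023), where the error scale comes arbitrarily close to zero.

We now turn to the boundary. Fix $a>0$ and $d>1$, and let $m=\lceil d\rceil-1$. Let $\mathcal P_n(s)$ be the class of laws that satisfy (1), Condition 1 for all $|J|\le n$, Condition 2, and the following:

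- Each $X_j$ has a density between $L_0^{-1}(1+|x|)^{-1-a}$ and $L_0(1+|x|)^{-1-a}$.
- $|g_j^{(m)}(x)-g_j^{(m)}(y)|\le L|x-y|^{d-m}$ for all $x,y\in\mathbb R$.
- $D(g_j)\ge\delta$ for all $j\in\mathcal S^*$.

All constants, including $\delta$, are fixed. Assume $p\ge n^2$, and put
$$\nu=\min(a,2d),\qquad s_n=\min\Big\{n^{\nu/(\nu+1)},\ \frac n{\log p}\Big\}.$$

Let $N$ be the smallest power of two that is at least $n^{1/(\nu+1)}$. Split each of the intervals $\pm[0,1],\pm[1,2],\pm[2,4],\dots,\pm[N/2,N]$ into $N$ equal cells. The two remaining half-lines are the unbounded cells.

**Theorem 3.** *Use these cells, $K=\lfloor s_n/\log^3n\rfloor$ and $\zeta=(\log n)^{-1/4}$. If $s\le s_n/\log^4n$, then*
$$\inf_{P\in\mathcal P_n(s)}P(\widehat{\mathcal S}=\mathcal S^*)\to1 .$$
*Moreover, for large $n$ the fit $\widehat Q$ after $\lceil Cs\rceil$ steps satisfies $E\|\widehat Q-Q\|_*^2\le C(s/s_n)\log^2n$ throughout $\mathcal P_n(s)$.*

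**Theorem 4.** *Let $\delta$ and $\underline f$ be sufficiently small and $L_0$ sufficiently large, depending only on $\tau,a,d,L$.*

*(a) If $s\ge s_n\log^4n$, then every data-dependent set $\widetilde{\mathcal S}$ with $|\widetilde{\mathcal S}|\le n$ satisfies*
$$\inf_{P\in\mathcal P_n(s)}P(\mathcal S^*\subset\widetilde{\mathcal S})\to0 .$$

*(b) If $s\le n^{\nu/(\nu+1)}$, then for large $n$ every estimator $\widetilde Q$ satisfies*
$$\sup_{P\in\mathcal P_n(s)}E\|\widetilde Q-Q\|_*^2\ge c\,s\,n^{-\nu/(\nu+1)}/\log^2n .$$

*Both statements hold even if the covariates are independent with a known law.*

**Remark 2.** Keeping $n$ covariates thus has the same boundary as selecting the exact set. Heterogeneity is the reason. Beyond $n^{\nu/(\nu+1)}$, the parts of the components that cannot be estimated act as Gaussian noise of diverging variance. An error law that depends on $X_k$ can then move the conditional quantile by a fixed amount while leaving almost no trace in the data.

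**Remark 3.** The tail index matters only because the components are nonparametric. If they are polynomials of degree at most $m$, use dyadic cells out to $\pm n^{2/a}$. Then $q=O(\log n)$ and $b^2=O(s/n^2)$. For fixed $\delta$ and any $a>0$, Theorem 2(a) gives exact selection from $n\ge Cs(\log^2n+\log p)$ observations.

## 4 Concluding Remarks

Additive quantile screening needs no moment conditions. Tails with index below $2d$ nevertheless reduce the number of covariates that any method can find, and Algorithm 1 reaches that number up to logarithms.

We have not determined the logarithmic factors, or the smallest detectable spread when $\delta\to0$. The cells in Theorem 3 depend on $\nu$. Condition 1 excludes a factor common to a growing number of covariates, as in Example 3 of Li et al. (2023). The numerical performance of the procedure remains to be studied.

## Appendix A: Proofs of Theorems 1–4

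We first state three lemmas, which are proved in Appendix B. Put $w(u)=\tau-F_{U|\mathbf x}(-u)$, suppressing its dependence on $\mathbf x$. Then $|w|\le1$ and $E[\tau-I\{Y<h(\mathbf x)\}\mid\mathbf x]=w(Q-h)$.

Let $\mathcal T_J$ be the class of functions $\varphi=c_0+\sum_{j\in J}f_j$ with $|c_0|\le1$, $f_j\in V_j$, $Ef_j=0$ and $|f_j|\le2$. Write $\sigma^2(\varphi)=c_0^2+\sum_jEf_j^2$. Condition 1(ii) gives
$$E\cosh(2t\varphi)\le\exp\{4\Lambda t^2\sigma^2(\varphi)\}\quad(0<t\le1/4),\qquad E\varphi^2\le2\Lambda\sigma^2(\varphi).\tag{A.1}$$
The second bound follows by letting $t\to0$. In the same way, $E(\sum_jf_j)^2\le2\Lambda\sum_jEf_j^2$ for all bounded centered $f_j$.

**Lemma 1.** *For each $\theta\in(0,1]$ there is an event of probability at least $1-2/n$ on which the following hold.*

*(a) For all $1\le k\le2K$, $|J|\le k$, $h\in V_J$, sign vectors $\psi$ of $h$, and $\varphi\in\mathcal T_J$,*
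$$|P_n\psi\varphi-E\{w(Q-h)\varphi\}|\le\theta\sigma^2(\varphi)+C_\theta ke_n .$$

*(b) For all $j$ and $f\in V_j$, each of $P_n\min(1,f^2)$ and $E\min(1,f^2)$ is at most twice the other plus $Ce_n$.*

For $f\in V_j$ and $t\ge1$, define the *cellwise truncation*
$$[f]_t=f/\max(t,\|f\|_I)\quad\text{on each cell }I .$$
It belongs to $V_j$ and is bounded by one. Let $f^\circ$ be $f$ minus the smallest median of $f(X_j)$, and put $z(f)=E[f^\circ]_1^2$. By Condition 3, the cells on which $\|f^\circ\|_I>1$ have total probability at most $\kappa^2z(f)$. Hence
$$D^2(f)\le(1+\kappa^2)z(f).\tag{A.2}$$

The next lemma is the main step.

**Lemma 2.** *Assume Conditions 1, 2(i) and 3. There is a constant $\varepsilon\in(0,1]$ with the following property. Let $|J|\le2K$ and $H=\mathrm{const}+\sum_{j\in J}H_j$ with $H_j\in V_j$. Then there are $t\ge1$ and $\varphi=\mathrm{const}+\sum_{j\in J}\varphi_j\in\mathcal T_J$, with $\varphi_j=[H_j^\circ]_t$, such that $v=(E\varphi)^2+\sum_jE\varphi_j^2$ satisfies*
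$$\sigma^2(\varphi)\le v\le\varepsilon,\qquad\|H\|_*^2\le Cv,\qquad\min\Big\{\varepsilon,\sum_jz(H_j)\Big\}\le v.\tag{A.3}$$
*Moreover, for every function $R$ of $\mathbf x$,*
$$E\{w(H+R)\varphi\}\ge cv-C\|R\|_* .\tag{A.4}$$
*Under Condition 2(ii), $\|R\|_*$ may be replaced by $\|R\|_*^2$.*

Write $T_B(\mathcal S)=\sum_{j\in B}T_j(\mathcal S)$ and
$$\omega(\mathcal S)=\min\Big\{1,\sum_{j\in\mathcal S^*\setminus\mathcal S}z(g_j^*)\Big\}.$$
This measure of the omitted signal does not increase when $\mathcal S$ grows.

**Lemma 3.** *Assume Conditions 1–3 and take $\theta$ to be a sufficiently small constant. There is a constant $C_1\ge1$ such that, on the event of Lemma 1, whenever $s\le k\le K$ and $|\mathcal S|,|B|\le k$,*
$$T_B(\mathcal S)+\min\{1,\operatorname{Err}(\mathcal S)\}\le C_1\{\omega(\mathcal S)+r_k^2\},\qquad\omega(\mathcal S)\le C_1\{T_{\mathcal S^*}(\mathcal S)+r_k^2\}.\tag{A.5}$$
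*If Condition 2(ii) is dropped and $\bar r\le1$, then instead*
$$T_B(\mathcal S)\le C_1,\qquad\omega(\mathcal S)+\min\{1,\operatorname{Err}(\mathcal S)\}\le C_1\{T_{\mathcal S^*}(\mathcal S)+\bar r^2\}.\tag{A.6}$$

**Proof of Theorem 1.** We work on the event of Lemma 1.

*Step 1: counting prices.* Let $B=\mathcal S^{(\ell)}$, and suppose that for some $\Gamma$,
$$T_{\mathcal S^*}(\mathcal S^{(i-1)})>0\quad\text{and}\quad T_B(\mathcal S^{(i-1)})\le\Gamma\,T_{\mathcal S^*}(\mathcal S^{(i-1)})\qquad(1\le i\le\ell).\tag{A.7}$$
The price of each member of $B$ has fallen from one to zero, and no price is negative. Therefore
$$\ell=\sum_{i\le\ell}\alpha_iT_B(\mathcal S^{(i-1)})\le\Gamma\sum_{j\in\mathcal S^*}\sum_{i\le\ell}\alpha_iT_j(\mathcal S^{(i-1)})\le\Gamma s .$$

*Step 2: the omitted signal.* Put $\Gamma=4C_1^2$ and $\ell_0=\lfloor\Gamma s\rfloor+1$. We may assume $\ell_0\le K$. Suppose that $\omega(\mathcal S^{(\ell_0)})>2C_1r_{\ell_0}^2$. The same inequality then holds at all earlier steps. At those steps, (A.5) with $k=\ell_0$ gives $T_B\le2C_1\omega$ and $T_{\mathcal S^*}\ge\omega/(2C_1)$. So (A.7) holds and $\ell_0\le\Gamma s$, a contradiction.

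Hence $\omega(\mathcal S^{(\ell)})\le Cr_s^2<1$ for all $\ell\ge\ell_0$. The first claim follows from (A.2) and $D(g_j)\le D(g_j^*)+D(g_j-g_j^*)$. The second follows from (A.5) with $k=\ell$, since $r_K$ is small. ∎

**Proof of Theorem 2.** In case (a), put $r=r_K$. Theorem 1 gives $\mathcal S^*\subset\mathcal S^{(K)}$ and $\operatorname{Err}(\mathcal S^{(K)})\le Cr^2$.

In case (b), put $r=\bar r$. For $j\in\mathcal S^*$ we have $D(g_j^*)\ge\delta-b\ge\delta/2$. If $\mathcal S^*\not\subset\mathcal S^{(K)}$, then (A.2) gives $\omega\ge c\delta^2$ at every step. By (A.6), condition (A.7) holds with $\ell=K$ and $\Gamma=C'/\delta^2$ for a constant $C'$. This contradicts $K\ge Cs/\delta^2$ when $C$ is large. Thus $\mathcal S^*\subset\mathcal S^{(K)}$, so $T_{\mathcal S^*}(\mathcal S^{(K)})=0$, and (A.6) gives $\operatorname{Err}(\mathcal S^{(K)})\le Cr^2$.

In both cases, Lemma 1(b) yields $D_n(\hat g_j)\le Cr$ for $j\notin\mathcal S^*$. For $j\in\mathcal S^*$ it yields $D_n^2(\hat g_j)\ge(\delta-Cr)^2/2-Ce_n\ge\delta^2/16$. The threshold $\zeta$ separates these values. ∎

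**Proof of Theorem 3.** Condition 3 holds because $1+|x|$ varies by at most a factor of two on each bounded cell. Also $q\le CN\log n$, so $e_n\le C\log^2n/s_n$.

On each bounded cell, let $g_j^*$ be a Taylor polynomial of $g_j$, shifted so that $g_j-g_j^*$ has conditional mean zero on the cell. On the unbounded cells let $g_j^*=0$. The variable $\xi_j=(g_j-g_j^*)(X_j)I(|X_j|\le N)$ is bounded and centered, and $|\xi_j|\le C\{(1+|X_j|)/N\}^d$. Therefore
$$E\xi_j^2\le CN^{-2d}\int_0^N(1+x)^{2d-1-a}\,dx\le CN^{-\nu}\log n,\qquad P(|X_j|>N)\le CN^{-\nu}.$$
It follows that
$$b^2\le(2\Lambda+1)\sum_{j\in\mathcal S^*}E\xi_j^2+2\sum_{j\in\mathcal S^*}P(|X_j|>N)\le C(s/s_n)\log n .$$
Thus $r_K^2=O(1/\log n)$ and $K/s\to\infty$. Theorem 2(a) gives the first claim. Theorem 1 gives the second, because the loss is at most one on the exceptional event. ∎

**Proof of Theorem 4.** Let the covariates be independent. Let their common density be proportional to $1$ on $[-1,1]$ and to $2^{-l(1+a)}$ on $\pm(2^l,2^{l+1}]$ for $l\ge0$. Fix a small $\delta_0>0$, so that $\delta_0\sin x$ satisfies the Hölder condition. For (a), the classes are nested, so we may take $s=\lceil s_n\log^4n\rceil$. This is at most $n$ for large $n$.

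*Step 1: part (a) when $s_n=n/\log p$.* Draw $\mathcal S^*$ uniformly among the sets of size $s$. Let $g_j=\delta_0\sin$ for $j\in\mathcal S^*$. Let $U$ be an independent normal variable with variance one and $\tau$-quantile zero.

The mutual information between $\mathcal S^*$ and the data is at most $(n/2)\log(1+s)$. A fixed list of size $n$ contains $\mathcal S^*$ with probability at most $(n/p)^s\le p^{-s/2}$. By Fano's inequality, the average success probability is at most
$$\frac{n\log(1+s)+2\log2}{s\log p}\to0 .$$

*Step 2: a prior on the components.* Let $x_0\ge1$ be a power of two, and let $u\asymp x_0^{-a}$ be the probability of $(x_0,2x_0]$. Divide this interval into $M\le n$ pieces of length $h=x_0/M$. Fix a smooth $\beta\not\equiv0$ supported in $(0,1)$, with $|\beta|\le1$ and $\int\beta=0$. Let $\beta_l$ be its translate and dilate to the $l$th piece, with the same height. Set
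$$g_j(x)=x+A\sum_{l\le M}\xi_{jl}\beta_l(x),\qquad A=h^d/\log n,\tag{A.8}$$
where the $\xi_{jl}$ are independent standard normal variables.

With probability at least $1-2n^{-6}$, all $|\xi_{jl}|$ with $j\le s$ are at most $4\sqrt{\log n}$. Since $d>1$, the Hölder constants are then $O(1/\sqrt{\log n})$. Also $g_j(x)=x$ on $[-1,1]$, so $D(g_j)\ge\delta$. The components are therefore admissible outside an event of prior probability $2n^{-6}$.

*Step 3: the components create Gaussian noise.* Suppose now that $s_n=n^{\nu/(\nu+1)}$, and use (A.8) for $j<s$ with $M=\lceil(n/s)\log^2n\rceil$. Take $x_0=1$ if $a\ge2d$, and $x_0\asymp(s/\log^3n)^{1/a}$ otherwise. In both cases $su\ge c\log^3n$.

Given the design, the random part of $(\sum_{j<s}g_j(X_{ij}))_{i\le n}$ is centered normal with covariance $A^2\sum_{j<s}G_j$, where
$$(G_j)_{ii'}=\sum_l\beta_l(X_{ij})\beta_l(X_{i'j}).$$
The $G_j$ are independent and positive semidefinite, with $EG_j=u(\int\beta^2)I_n$. The norm of $G_j$ is at most the largest number of observations in one piece. By the binomial Chernoff bound, it exceeds $R_0=C(nu/M+\log n)$ with probability at most $n^{-4}$. Since $\|G_j\|\le n$ and $u\ge c/n$, we get $E\{G_jI(\|G_j\|\le R_0)\}\succeq cuI_n$.

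We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). If independent positive semidefinite $n\times n$ matrices have norms at most $R_0$ and expected sum at least $\mu_0I_n$, then their sum is at least $(\mu_0/2)I_n$ except with probability $n\exp\{-\mu_0/(8R_0)\}$. Here $\mu_0=csu$, and
$$\mu_0/R_0\ge c\min(sM/n,\ su/\log n)\ge c\log^2n .$$
So the covariance is at least $cA^2su\,I_n$ with probability tending to one.

If $a\ge2d$, then $A^2su\ge cs^{2d+1}/(n^{2d}\log^{4d+2}n)\ge c\log^{4d+2}n$. If $a<2d$, then $h\ge cs^{1+1/a}/(n\log^{2+3/a}n)\ge\log n$, so $A^2su\ge c\log^{2d+1}n$. In both cases the covariance eventually exceeds $(\log n)^2I_n$. Conditionally on such a design, the response vector therefore contains an independent $N(0,(\log n)^2I_n)$ summand.

*Step 4: hiding a covariate.* Let $F_0$ be the Cauchy distribution function shifted so that $F_0(0)=\tau$. Put
$$\chi(y)=(\sin y/y)^2\cos3y,\qquad F_\vartheta(y)=F_0(y)+\{\tau-F_0(\vartheta)\}\chi(y-\vartheta),\qquad|\vartheta|\le\delta_0 .$$
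We have $|\chi'(y)|\le C/(1+y^2)$. For small $\delta_0$, $F_\vartheta$ is thus a distribution function whose density lies between $F_0'/2$ and $3F_0'/2$. Moreover $F_\vartheta(\vartheta)=\tau$.

For $k\in\{s,\dots,p\}$, let $Y=\sum_{j<s}g_j(X_j)+W$. Given $\mathbf x$, let $W$ have distribution function $F_\vartheta$ with $\vartheta=\delta_0\sin X_k$. Then $\mathcal S^*=\{1,\dots,s-1,k\}$, $g_k=\delta_0\sin$, and Condition 2 holds. Let $\mathbb P_k$ be the law of the data averaged over the prior. Define $\mathbb P_0$ in the same way with $W\sim F_0$.

Let $\phi$ be the $N(0,\log^2n)$ density and $\eta=\chi'*\phi$. The Fourier transform of $\chi$ is Lipschitz and vanishes outside $\{1\le|t|\le5\}$. The Cauchy–Schwarz inequality and Plancherel's identity give
$$\|\eta\|_{L^1}\le C(\|\hat\eta\|_{L^2}+\|\hat\eta'\|_{L^2})\le C(\log n)^2e^{-(\log n)^2/2}.$$
By Step 3, the total variation distance between $\mathbb P_k$ and $\mathbb P_0$ is at most $o(1)+n\|\eta\|_{L^1}=o(1)$, uniformly in $k$. The average of $\mathbb P_0(k\in\widetilde{\mathcal S})$ over $k$ is at most $n/(p-s+1)\to0$. This proves (a).

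*Step 5: part (b).* Use (A.8) for $j\le s$, with normal errors as in Step 1. If $a\ge2d$, take $x_0=1$ and $M=N$. Otherwise take $x_0=M=N$. In both cases $A\le1$, $nu/M\le CA^{-2}$ and $uh^{2d}\asymp n^{-\nu/(\nu+1)}$.

Let $\mathbf b(\mathbf x)=(\beta_l(X_j))_{j\le s,\,l\le M}$. The posterior law of $Q(\mathbf x)$ is normal with variance
$$\mathbf b^\top\Omega^{-1}\mathbf b\ge\frac{|\mathbf b|^4}{\mathbf b^\top\Omega\mathbf b},\qquad\Omega=A^{-2}I+\sum_i\mathbf b(\mathbf x_i)\mathbf b(\mathbf x_i)^\top ,$$
for $\mathbf b=\mathbf b(\mathbf x)\neq0$. Since $E\Omega\preceq CA^{-2}I$, Markov's inequality shows that this variance is at least $cA^2|\mathbf b|^2$ with probability at least one half.

The Bayes risk is therefore at least $cE\min(1,A^2|\mathbf b|^2)$. The variable $A^2|\mathbf b|^2$ is a sum of $s$ independent terms in $[0,1]$, with total mean of order $A^2su\le C$. Hence
$$E\min(1,A^2|\mathbf b|^2)\ge1-Ee^{-A^2|\mathbf b|^2}\ge cA^2su .$$
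The loss is at most one, so inadmissible components change the risk by at most $2n^{-6}$. ∎

## Appendix B: Proofs of Lemmas 1–3 and Proposition 1

**Proof of Lemma 1.** (a) Fix $J$ and $\varphi$. Let $\Psi_h$ be the maximum of $y\varphi(\mathbf x)$ over $y\in\partial\rho_\tau\{Y-h(\mathbf x)\}$. Then $P_n\psi\varphi\le P_n\Psi_h$ and $|\Psi_h|\le|\varphi|$. By continuity of $F_{U|\mathbf x}$, we have $E\Psi_h=E\{w(Q-h)\varphi\}$.

On $2n$ observations, the signs of $Y-h(\mathbf x)$ in $\{-,0,+\}$ form at most $(4n+1)^{kq}$ patterns. This is the usual bound on the number of faces of a hyperplane arrangement. Symmetrize with an independent sample and Rademacher signs, and sum over the patterns. With $\varphi'$ an independent copy of $\varphi$, and $0<t\le1/4$,
$$E\exp\Big\{tn\sup_h(P_n\Psi_h-E\Psi_h)\Big\}\le(4n+1)^{kq}\big[E\cosh\{t(|\varphi|+|\varphi'|)\}\big]^n\le(4n+1)^{kq}e^{4\Lambda nt^2\sigma^2(\varphi)} .$$
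The last step uses convexity of $\cosh$ and (A.1). Take $t=\theta/(4\Lambda)$. With probability at least $1-e^{-x}$, the supremum is at most
$$\theta\sigma^2(\varphi)+\{kq\log(4n+1)+x\}/(nt).$$

Now take $1/n$-nets in the supremum norm for $c_0$ and for each $f_j$. This gives at most $(5n)^{kq+1}$ members of $\mathcal T_J$. Passing to the net changes both $\Psi_h$ and $\sigma^2(\varphi)$ by $O(k/n)$. Choose $x=(kq+1)\log(5n)+k\log\{2n(p+1)\}$. A union bound over the nets, $J$ and $k$ gives failure probability at most $1/n$. Replacing $\varphi$ by $-\varphi$ gives the other direction.

(b) The sets $\{|f|>y\}$, with $f\in V_j$ and $y>0$, have at most $\Pi=(4n+1)^{2q}$ traces on $2n$ points. We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). With probability at least $1-8\Pi e^{-x}$, every such set $A$ satisfies
$$P(A)-P_n(A)\le2\sqrt{P(A)x/n},\qquad P_n(A)-P(A)\le2\sqrt{P_n(A)x/n}.$$
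So each of $P(A)$ and $P_n(A)$ is at most twice the other plus $4x/n$. Take $x=\log(8\Pi np)$ and a union bound over $j$. Then integrate, using $\min(1,f^2)=\int_0^1I(f^2>y)\,dy$. ∎

**Proof of Lemma 2.** *Step 1: the truncation level.* Write $H=c_1+\sum_jH_j^\circ$. For $t\ge1$ let
$$\varphi=c_1/t+\sum_j[H_j^\circ]_t ,$$
and let $v(t)$ be the corresponding value of $v$. The function $v(t)$ is continuous. It tends to zero as $t\to\infty$, because each $H_j$ is bounded. Take $t=1$ if $v(1)\le\varepsilon$. Otherwise take $t>1$ with $v(t)=\varepsilon$. The constant $\varepsilon$ is fixed in Step 4.

Put $f_j=\varphi_j-E\varphi_j$. Then $\varphi=E\varphi+\sum_jf_j\in\mathcal T_J$ and $\sigma^2(\varphi)\le v$. Let $A_j$ be the event that $X_j$ lies in a cell with $\|H_j^\circ\|_I>t$. Condition 3 gives
$$\sum_jP(A_j)\le\kappa^2v.\tag{B.1}$$
If $v=\varepsilon$, then (A.3) is immediate. If $v<\varepsilon$, then $t=1$ and $H=\varphi$ outside $\bigcup_jA_j$. In that case (A.3) follows from (A.1) and (B.1).

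*Step 2: the size of $\varphi$.* Truncation preserves signs, so $\varphi_j$ has median zero. By the Cauchy–Schwarz inequality applied to its positive and negative parts, $(E\varphi_j)^2\le E\varphi_j^2/2$. Condition 1(i) now gives $E\varphi^2\ge\lambda v/2$. Also $E\varphi^4\le Cv$, by (A.1).

For $M\ge1$ we have $\varphi^2\le M\min(|\varphi|,\varphi^2)+\varphi^4/M^2$. Taking $M$ to be a large constant yields
$$E\min(|\varphi|,\varphi^2)\ge cv.\tag{B.2}$$

*Step 3: the sign of $\varphi$.* We have $H/t=\varphi+\sum_ju_j\varphi_j$, where $u_j\ge0$ vanishes outside $A_j$. Define
$$\mathcal E=\bigcup_j\big(A_j\cap\{\varphi\varphi_j<0\}\big).$$
Outside $\mathcal E$ we have $\varphi H\ge t\varphi^2\ge\varphi^2$. On $\mathcal E$, there is a $j$ such that $A_j$ occurs and
$$|\varphi|\le|\varphi-\varphi_j|\le2\sqrt v+\Big|\sum_{k\ne j}f_k\Big| .$$

We decouple by a random partition. Let $B$ be a uniformly random subset of $J$, and put $N_B=\sum_{j\in B}I(A_j)$. Since $\sum_{k\ne j}f_k=4E_B\{I(j\in B)\sum_{k\in J\setminus B}f_k\}$,
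$$E\{|\varphi|I(\mathcal E)\}\le2\kappa^2v^{3/2}+4E_BE\Big\{N_B\Big|\sum_{k\in J\setminus B}f_k\Big|\Big\}.$$
The variable $N_B$ is a nonnegative integer, so $EN_B^\gamma\le EN_B^2$. By (B.1) and the variance bound after (A.1), $EN_B^2\le Cv$. The two factors in the last expectation depend on disjoint sets of covariates. Condition 1(iii) therefore gives
$$E\{|\varphi|I(\mathcal E)\}\le Cv^{1/\gamma+1/2}.\tag{B.3}$$

*Step 4: conclusion.* On $\mathcal E^c\cap\{|\varphi|\ge2|R|\}$ we have $\varphi(H+R)\ge\varphi^2/2$. There, Condition 2(i) gives $w(H+R)\varphi\ge(\underline f/2)\min(|\varphi|,\varphi^2)$. Elsewhere $w(H+R)\varphi\ge-|\varphi|$. In addition,
$$E\{|\varphi|I(|\varphi|<2|R|)\}\le2E\min(1,|R|)+\|\varphi\|_{L^2}P(|R|>1)^{1/2}\le C\|R\|_* .$$
Together with (B.2) and (B.3), this shows
$$E\{w(H+R)\varphi\}\ge cv-Cv^{1/\gamma+1/2}-C\|R\|_* ,$$
with constants that do not depend on $\varepsilon$. Since $1/\gamma+1/2>1$, a small $\varepsilon$ gives (A.4).

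Under Condition 2(ii), apply (A.4) with $R=0$ and use $|w(H+R)-w(H)|\le\bar f\min(1,|R|)$. The resulting lower bound is $cv-C\sqrt v\,\|R\|_*\ge cv/2-C\|R\|_*^2$. ∎

**Proof of Lemma 3.** Apply Lemma 2 with $J=\mathcal S\cup\mathcal S^*$, $H=h^*-\widehat Q_{\mathcal S}$ and $R=Q-h^*$. Put $O=\mathcal S^*\setminus\mathcal S$ and $\omega=\omega(\mathcal S)$. For $j\in O$ we have $H_j=g_j^*$. Thus (A.2) and (A.3) give
$$\varepsilon\omega\le v,\qquad\min\{1,\operatorname{Err}(\mathcal S)\}\le C(v+b^2).\tag{B.4}$$
Let $r=r_k$ under Condition 2(ii), and $r=\bar r$ otherwise.

*Step 1: scores of the omitted covariates.* For small $\theta$, Lemmas 1(a) and 2 give $P_n\psi\varphi\ge cv-Cr^2$. Each $\varphi_j$ lies in $V_j$, so (2) gives $P_n\psi\varphi=\sum_{j\in O}P_n\psi\varphi_j$.

Since $t\ge1$, we have $E\varphi_j^2\le z(g_j^*)$ for $j\in O$. Lemma 1(b) then gives $\sum_{j\in O}P_n\varphi_j^2\le2\min(v,\omega)+Cse_n$. By the definition of the scores and the Cauchy–Schwarz inequality,
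$$cv\le Cr^2+T_{\mathcal S^*}^{1/2}\{2\min(v,\omega)+Cr^2\}^{1/2}.\tag{B.5}$$
In particular, $v\le C(T_{\mathcal S^*}+r^2)$. With (B.4), this proves the second inequality in each of (A.5) and (A.6).

*Step 2: scores of an arbitrary set.* For $j\in B$, let $\hat f_j$ be the least squares fit of $\psi$ in $V_j$, and put $\tilde f_j=[\hat f_j]_1$. The fit separates over cells, so on each cell $I$,
$$P_n(\psi\hat f_j\mathbf 1_I)=P_n(\hat f_j^2\mathbf 1_I)\le P_n(I).$$
Let $W_j$ be the union of the cells with $\|\hat f_j\|_I>3\kappa$. Condition 3 and two uses of Lemma 1(b) give
$$P_n(W_j)\le2\kappa^2E(\tilde f_j^2\mathbf 1_{W_j})+Ce_n\le4\kappa^2P_n(\tilde f_j^2\mathbf 1_{W_j})+Ce_n\le\tfrac49P_n(W_j)+Ce_n .$$
Hence $P_n(W_j)\le Ce_n$, and so $T_j\le3\kappa P_n\psi\tilde f_j+Ce_n$. Lemma 1(b) also gives $E\tilde f_j^2\le2T_j+Ce_n$.

Put $\tilde\varphi=\sum_{j\in B}(\tilde f_j-E\tilde f_j)$, so that $\sigma^2(\tilde\varphi)\le2T_B+Cke_n$. Use $P_n\psi=0$, Lemma 1(a) on $\mathcal S\cup B$, and (A.1). We obtain
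$$T_B\le3\kappa\big\{\sqrt{2\Lambda}\,\|w(H+R)\|_{L^2}\,\sigma(\tilde\varphi)+\theta\sigma^2(\tilde\varphi)\big\}+Cke_n .$$
For $\theta\le1/(24\kappa)$, this implies $T_B\le C\|w(H+R)\|_{L^2}^2+Cke_n$. Since $|w|\le1$, the proof of (A.6) is complete.

Under Condition 2(ii), $\|w(H+R)\|_{L^2}\le\bar f\|H+R\|_*\le C(\sqrt v+b)$. Thus $T_B\le C(v+r^2)$. Inserting this bound with $B=\mathcal S^*$ in (B.5) gives $v\le C(\omega+r^2)$. With (B.4), the first inequality in (A.5) follows. ∎

**Proof of Proposition 1.** (a) Corollary 1 of Guo and Zhang (2019) states that $E\{\sum_jf_j(Z_j)\}^2\ge\lambda_{\min}(\Sigma_{JJ})\sum_jEf_j^2$ for centered square integrable $f_j$. This is Condition 1(i).

Theorem 1(i) of Chen et al. (2015) concerns jointly Gaussian blocks with covariance matrix $\Gamma=(\Gamma_{ij})$. It states that if $\Gamma\preceq\operatorname{diag}(p_i\Gamma_{ii})$, then $E\prod_iF_i\le\prod_i\|F_i\|_{L^{p_i}}$ for nonnegative functions $F_i$ of the blocks. With scalar blocks and $p_i=\Lambda_0$, we get
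$$E\exp\Big(\sum_jf_j\Big)\le\prod_j(Ee^{\Lambda_0f_j})^{1/\Lambda_0}\le\exp\Big(\Lambda_0e^{\Lambda_0}\sum_jEf_j^2\Big),$$
which is Condition 1(ii).

For two blocks $A$ and $B$, let $\Gamma_0=\operatorname{diag}(\Sigma_{AA},\Sigma_{BB})$. The matrix $2\Gamma_0-\Gamma$ is obtained from $\Gamma$ by changing the sign of one block of variables. Hence $2\Gamma_0-\Gamma\succeq\lambda_0I\succeq(\lambda_0/\Lambda_0)\Gamma_0$. The same theorem now gives Condition 1(iii) with $\gamma=2-\lambda_0/\Lambda_0$.

(b) Let $P(G=k)=2^{-k-1}$ for $k\ge0$, and let $\iota$ be independent of $G$ and uniform on $\{1,2,3\}$. Put $X_j=(-2)^{G+I(\iota=j)}$. These variables sum to zero. Condition 1(ii) follows from Hölder's inequality.

For Condition 1(i), view each centered $f_j$ as a function of the exponent. Put $F=f_1+f_2+f_3$, $\Delta f(k)=f(k+1)-f(k)$ and $W=\sum_jf_j(X_j)$. Then
$$E(W\mid G)=\tfrac13\{2F(G)+F(G+1)\},\qquad\operatorname{Var}(W\mid G)=\tfrac13\sum_j\{\Delta f_j(G)-\tfrac13\Delta F(G)\}^2 .$$
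In $L^2$ norms, $\|f(G+1)\|\le\sqrt2\|f(G)\|$ for every $f$, with equality if $f(0)=0$. The first identity thus gives $(2-\sqrt2)\|F(G)\|\le3\|W\|$. The second then gives $\|\Delta f_j(G)\|\le C\|W\|$. Finally, $(\sqrt2-1)\|f_j(G)-f_j(0)\|\le\|\Delta f_j(G)\|$. Therefore $\operatorname{Var}f_j(X_j)\le2\|f_j(G)-f_j(0)\|^2\le C\,EW^2$. ∎
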